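# All admissible linear estimates of the mean vector for errors with a positive density and finite fourth moments

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Suppose that $y=\theta+z$ is observed, where the $p\times1$ error vector $z$ has a known distribution with mean zero, covariance matrix $I$, and a density which is positive almost everywhere. The mean $\theta$ lies in a given linear subspace $\Theta$ of $R^p$, possibly the whole space, and the loss is $|d-\theta|^2$. We ask which estimates $Gy$, with $G$ a real matrix whose range is in $\Theta$, are admissible in the class of all estimates. For normal $z$ and $\Theta=R^p$, Cohen [6] showed that $G$ must be symmetric, with characteristic roots in $[0,1]$ and with $r\le2$ roots equal to one, and that these conditions suffice.

We answer the question for every such $z$ with finite fourth moments. Exactly one condition has to be added to Cohen's: a certain linear differential equation must be solved by a characteristic function (Theorem 2.1). If the characteristic function of $z$ has no zeros, or if $z$ has a moment generating function near the origin, the added condition can be made explicit (Theorem 2.2). Let $z^{(g)}$ be the projection of $z$ on the eigenspace of $G$ belonging to the root $g$. The requirements are that

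- the vectors $z^{(g)}$, $g<1$, are independent;
- each of them has a convolution power of order $g/(1-g)$;
- the regression of $z^{(1)}$ on them is zero.

The necessity in Theorem 2.1 uses only second moments. The sufficiency uses moments of order $2+r$, and this order cannot be lowered (Theorem 2.3). When the added condition fails, some estimate reduces the risk of $Gy$ by a fixed percentage at every $\theta$. When the characteristic function has no zeros, a second proof also gives a formula for a better estimate.

Several consequences follow. For $\Theta=R^p$ and $p\ge2$, Cohen's rule is correct only for normal errors. With independent and identically distributed errors, a ridge regression whose design has two nonorthogonal rows is admissible if and only if the errors are normal. The same is true of a cubic smoothing spline on four or more points. If $p=1$ and $z$ is a mixture of two different centered normal laws, then $gy$ is admissible only for $g=0,\frac12,\frac23,\frac34,\dots$ and $g=1$.

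Cohen's theorem has been extended to competition among linear estimates (Rao [17], LaMotte [14]), to nonlinear estimates of a normal mean (Brown [4]), to Gaussian laws on Hilbert space (Mandelbaum [15]), and to Poisson means (Brown and Farrell [5]). For other location families, the earlier results known to us are of three kinds.

First, optimality of the sample mean or of least squares characterizes the normal law (Kagan, Linnik and Rao [12], Kagan and Shalaevskii [13]). Second, Stein [20], James and Stein [10], Brown [3] and Eaton [8] studied best invariant estimates under moment conditions, and Perng [16] showed that a condition of this kind is needed. Third, and closest to our work, Diaconis and Ylvisaker [7] and Akyol, Viswanatha and Rose [1] determined when a proper prior has a linear posterior mean. The convolution power condition is theirs, and an independence condition for vectors is in [1]. Our contribution is to show that these conditions are forced by admissibility, to find their form when $G$ has unit roots, and so to obtain the whole class. The sufficiency proof uses the method of Blyth [2] in the form given to it in [8].

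Section 2 contains the theorems and their proofs. Applications and extensions are collected in Section 3.

## 2. Main results

The assumptions of the first paragraph of Section 1 remain in force. Let $\varphi$ be the characteristic function of $z$, and put
$$N=\ker(I-G),\qquad r=\dim N,\qquad M=N^\perp,\qquad \Theta_0=\Theta\cap M .$$
Let $P$ be the orthogonal projection on $M$. Since $N\subset\Theta$, we have $\Theta=N\oplus\Theta_0$. The risk of $\delta$ is written $\rho(\theta,\delta)$. The loss is convex, so randomized estimates may be ignored. Consider the following conditions.

**(a)** $G$ is symmetric and its roots lie in $[0,1]$.

**(b)** $r\le2$.

**(c)** There is a probability distribution on $\Theta_0$, with finite second moments, whose characteristic function $\psi$ satisfies
$$\varphi(t)\,(I-G)\nabla\psi(t)=\psi(t)\,G\nabla\varphi(t)\qquad\text{for all }t\in M. \tag{2.1}$$

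**Theorem 2.1.** *If $Gy$ is admissible, then* (a), (b) *and* (c) *hold. If they hold and $E|z|^{2+r}<\infty$, then $Gy$ is admissible.*

*Furthermore, if* (c) *fails, there are an estimate $\delta$ and an $\varepsilon>0$ such that $\rho(\theta,\delta)\le(1-\varepsilon)\rho(\theta,Gy)$ for all $\theta\in\Theta$. If* (c) *holds, there are no $\delta$ and $\varepsilon>0$ such that $\rho(\theta,\delta)\le\rho(\theta,Gy)-\varepsilon$ for all $\theta\in\Theta$.*

**Proof.** Write $R=Gy-\theta=Gz-(I-G)\theta$. Then $\rho(\theta,Gy)=\operatorname{tr}G'G+|(I-G)\theta|^2$, and for square integrable $h$,
$$\rho(\theta,Gy+h)-\rho(\theta,Gy)=2E_\theta R'h(y)+E_\theta|h(y)|^2. \tag{2.2}$$
The proof has three parts, which treat the necessity of (c), the necessity of (b), and the sufficiency. Condition (a) is disposed of by the following lemma.

**Lemma 2.1.** *Let $\vartheta$ be a random vector in $\Theta_0$, independent of $z$, with finite second moments and characteristic function $\psi$. Put $Y=\vartheta+z$, $W=PY$ and $R=GY-\vartheta$. Then* (2.1) *is equivalent to*
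$$E(R\mid W)=0. \tag{2.3}$$
*If it holds, then $R=z-E(z\mid W)$ and $G$ satisfies* (a).

**Proof.** We have $iE(Re^{it'Y})=\psi G\nabla\varphi-\varphi(I-G)\nabla\psi$. By the uniqueness theorem for Fourier transforms, this vanishes on $M$ if and only if (2.3) holds.

Next, $R=z-(I-G)Y$ and $(I-G)Y=(I-G)W$. Hence (2.3) gives $E(z\mid W)=(I-G)Y$. It also gives
$$0=E\{RY'(I-G)'\}=G(I-G)'-(I-G)E(\vartheta\vartheta')(I-G)'.$$
Thus $G-GG'$ is symmetric and nonnegative definite. So $G$ is symmetric and $G-G^2\ge0$, which is (a). ∎

*First part: necessity of* (c). We use a separation argument, in the spirit of Stein [19]. Consider the functions
$$h(y)=h_1(Py)+\lambda(I-G)y,$$
with $h_1:M\to R^p$ bounded and continuous and $\lambda$ real. The joint law of $R$ and $h(y)$ depends on $\theta$ only through $\beta=P\theta\in\Theta_0$. Put
$$b(\beta)=1+|(I-G)\beta|^2,\qquad F_h(\beta)=E_\beta R'h(y)/b(\beta).$$
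Since $I-G$ is one to one on $\Theta_0$, the function $b$ grows quadratically. The term $E_\beta R'h_1(Py)$ is continuous in $\beta$ and grows at most linearly, while
$$E_\beta R'(I-G)y=\operatorname{tr}G'(I-G)-|(I-G)\beta|^2.$$
Therefore $F_h$ is continuous on the compact space $\Theta_0\cup\{\infty\}$ if we set $F_h(\infty)=-\lambda$. These functions form a linear space.

Suppose that no $F_h$ is strictly negative on $\Theta_0\cup\{\infty\}$. The strictly negative functions form an open convex cone. By the Hahn–Banach and Riesz theorems there is therefore a probability measure $\mu$ with $\int F_h\,d\mu=0$ for all $h$. Taking $\lambda=1$ shows that $\mu$ is not concentrated at $\infty$. Let $\vartheta$ have the distribution on $\Theta_0$ proportional to $\mu(d\beta)/b(\beta)$. It has finite second moments. Taking $\lambda=0$ gives $ER'h_1(W)=0$ for every bounded continuous $h_1$. This is (2.3), so (c) holds.

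Consequently, if (c) fails, some $h$ satisfies $E_\theta R'h\le-c\,b(\beta)$ for all $\theta$, with $c>0$. Also $E_\theta|h|^2\le C\,b(\beta)$ for some $C$. By (2.2), the estimate $Gy+(c/C)h$ reduces the risk by at least $(c^2/C)\,b(\beta)$. As $\rho(\theta,Gy)\le(1+\operatorname{tr}G'G)\,b(\beta)$, the reduction is at least a fixed proportion of the risk.

*Second part: necessity of* (b). We may now assume (c), and hence (a). The component of $Gy$ in $N$ is then $(I-P)\theta+(I-P)z$. If $r\ge3$, the next lemma improves this component. Under stronger moment conditions the lemma is classical [3], [10]. The proof adjusts a James–Stein vector field by the device used in Wiener's lemma.

**Lemma 2.2.** *Let $u$ be a random vector in $R^r$, $r\ge3$, with mean zero and covariance matrix $I$. There is a bounded continuous $h$ such that $2Eu'h(\alpha+u)+E|h(\alpha+u)|^2<0$ for every $\alpha\in R^r$.*

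**Proof.** For a finite measure $\mu$ with $r\times r$ matrix values, let $|\mu|$ be its variation in the operator norm, and let $\|\mu\|$ be the mass of $|\mu|$. Let $e$ be $I$ times the unit mass at the origin. Define
$$\tau(B)=\int_0^1E\{uu'1_B(-su)\}\,ds,$$
which has total mass $I$. If the vector field $f$ and its first derivatives are bounded and continuous, then
$$Eu'f(\alpha+u)=Eu'\{f(\alpha+u)-f(\alpha)\}=\operatorname{div}(\tau*f)(\alpha). \tag{2.4}$$

Choose a probability density $K$ whose Fourier transform has compact support, and a real integrable $K_1$ with $K_1*K=K$. The measure $\nu=(e-\tau)*K_1$ satisfies
$$\|\nu\|\le\int\|K_1-K_1(\cdot-x)\|_1\,|\tau|(dx).$$
If $K$ and $K_1$ are dilated by a common factor tending to infinity, this bound tends to zero by dominated convergence. We may therefore assume that $\|\nu\|\le\frac12$. Put $\mu=\sum_{n\ge0}\nu^{*n}$, so that $\|\mu\|\le2$ and $(e-\nu)*\mu=e$. Since $\tau*K=(e-\nu)*K$ and $K$ is scalar,
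$$\tau*\mu*K=e*K. \tag{2.5}$$

Let $\pi$ be the convolution of the law of $-u$ with $|\mu|/\|\mu\|$, and put $\eta=K*\sum_{n\ge0}2^{-n}\pi^{*n}$. This is a positive measure of mass 2, and $\pi*\eta\le2\eta$. The functions
$$v(x)=-\frac{x}{1+|x|^2},\qquad q(x)=\frac1{1+|x|^2}$$
satisfy $|v|^2\le q$ and $\operatorname{div}v\le-(r-2)q\le-q$. Take $f=\mu*\eta*v$ and $Q=\eta*q>0$. By (2.4) and (2.5),
$$Eu'f(\alpha+u)=(\eta*\operatorname{div}v)(\alpha)\le-Q(\alpha).$$
By Schwarz's inequality, $|f|^2\le2\|\mu\|\,(|\mu|*Q)$. Hence
$$E|f(\alpha+u)|^2\le2\|\mu\|^2(\pi*Q)(\alpha)\le16\,Q(\alpha).$$
The function $h=f/16$ has the required property. ∎

*Third part: sufficiency.* Assume (c), and take $\vartheta$, $W$ and $R$ as in Lemma 2.1. Put $U=(I-P)z$. Let $U^*$ have the same conditional law as $U$ given $W$, and be conditionally independent of $(\vartheta,z)$ given $W$. At the random parameter $\theta=\alpha+\vartheta$, with $\alpha\in N$, the observation is $\alpha+U+W$ and the error of $Gy$ is $R$.

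Suppose that $\rho(\theta,Gy+h)\le\rho(\theta,Gy)-\varepsilon$ for all $\theta$, where $\varepsilon\ge0$. Then $E_\theta|h|^2\le4\rho(\theta,Gy)$. For $w\in L^2(N)$ put
$$J(w)=\int_NE\{w(x-U)^2|h(x+W)|^2\}\,dx,$$
$$D(w)=E\Big[|R|^2\int_N\{w(x-U)-w(x-U^*)\}^2dx\Big].$$
When $r=0$, integration over $N$ means evaluation at the origin. We have $J(w)\le4\|w\|^2E|R|^2<\infty$, and $J(w)$ is unchanged if $U$ is replaced by $U^*$.

Integrate (2.2) over the law of $\vartheta$ and against $w(\alpha)^2d\alpha$, and substitute $x=\alpha+U$. This gives
$$J(w)+\varepsilon\|w\|^2\le-2\int_NE\{w(x-U)^2R'h(x+W)\}\,dx.$$
By (2.3), the last integral becomes zero when $U$ is replaced by $U^*$. Both integrals converge absolutely, by Schwarz's inequality. We may therefore replace $w(x-U)^2$ by $w(x-U)^2-w(x-U^*)^2$. Factoring this difference and applying Schwarz's inequality, we obtain
$$J(w)+\varepsilon\|w\|^2\le4\{D(w)J(w)\}^{1/2}.$$
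Consequently
$$\varepsilon\|w\|^2\le4D(w),\qquad J(w)\le16D(w). \tag{2.6}$$

For a fixed $w\ne0$ and $w_n(x)=w(x/n)$, dominated convergence gives $D(w_n)/\|w_n\|^2\to0$. Thus $\varepsilon=0$, which proves the last assertion of the theorem.

Now let $r\le2$ and $E|z|^{2+r}<\infty$. Since $R=z-E(z\mid W)$, the inequalities of Jensen and Hölder give
$$E\{|R|^2|U-U^*|^r\}<\infty. \tag{2.7}$$
This is the only use of the higher moment. We choose $w_n\to1$ pointwise with $D(w_n)\to0$, as follows.

- If $r=0$, take $w_n=1$.
- If $r=1$, take $w_n(x)=(1-|x|/n)_+$. Then $\|w_n-w_n(\cdot-a)\|^2\le\min(2a^2/n,\,8n/3)\le3|a|$, so (2.7) and dominated convergence apply.
- If $r=2$, take $w_n(x)=\min\{1,(1-\log|x|/\log n)_+\}$. Then $\|w_n-w_n(\cdot-a)\|^2\le|a|^2\|\nabla w_n\|^2=2\pi|a|^2/\log n$, so (2.7) applies directly.

By (2.6) and Fatou's lemma, $\int_NE|h(x+W)|^2dx=0$. The vector $W$ has an almost everywhere positive density on $M$, so $h=0$ almost everywhere. Thus $Gy+h$ has the same risk as $Gy$, and the theorem is proved. ∎

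When $\varphi$ has no zero on $M$, there is a second proof that (c) is necessary, and it exhibits a better estimate. Let $\sigma(s)$, $0\le s\le1$, be a piecewise smooth path in $R^p$ starting at the origin. Put $t(s)=(I-G')\sigma(s)$, which lies in $M$, and define
$$\kappa(s)=\int_0^s\frac{\dot\sigma'G\nabla\varphi(t)}{\varphi(t)},\qquad h_\sigma(y)=-i\int_0^1\frac{e^{\kappa(1)-\kappa(s)+it(s)'y}}{\varphi(t(s))}\,\dot\sigma(s)\,ds .$$
The function $h_\sigma$ is bounded. From $R=Gz-(I-G)\theta$ we get
$$E_\theta(\dot\sigma'Re^{it'y})=i\varphi(t)e^{\kappa}\frac{d}{ds}e^{it'\theta-\kappa},$$
and therefore
$$E_\theta R'h_\sigma(y)=e^{it(1)'\theta}-e^{\kappa(1)}. \tag{2.8}$$
If some path has $t(1)=0$ and $e^{\kappa(1)}\ne1$, then $h=\operatorname{Re}\{h_\sigma/(e^{\kappa(1)}-1)\}$ satisfies $E_\theta R'h=-1$ for all $\theta$.

Otherwise $e^{\kappa(1)}$ is a function $\psi$ of $t(1)$ alone, as one sees by following one path by a reversed translate of another. Prolonging paths by line segments shows that $\psi$, extended by $\psi(t)=\psi(Pt)$, satisfies (2.1) and is twice continuously differentiable. Also $\psi(-t)=\overline{\psi(t)}$. Finally $\psi=1$ on $\Theta^\perp$, because $G'$ vanishes there. If $\psi$ were positive definite, Bochner's theorem would give (c). So when (c) fails there are $t_j\in M$ and complex $a_j$ with $\sum a_j\bar a_k\psi(t_j-t_k)=-1$. Choose paths $\sigma_{jk}$ with $t(1)=t_j-t_k$, and put $h=-\operatorname{Re}\sum a_j\bar a_kh_{\sigma_{jk}}$. By (2.8),
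$$E_\theta R'h=-\Big|\sum a_je^{it_j'\theta}\Big|^2-1\le-1.$$
In either case let $C=\sup|h|^2$. By (2.2), the estimate $Gy+h(y)/C$ reduces the risk by at least $1/C$ at every $\theta$.

We next solve (2.1). Let $x$ be a random vector with finite second moments and characteristic function $\chi$. We say that $x$ *has a convolution power of order* $\lambda\ge0$, and write $\lambda\in\Lambda(x)$, if
$$\chi\nabla\psi=\lambda\psi\nabla\chi$$
everywhere, for the characteristic function $\psi$ of some distribution with finite second moments. If $\chi$ has no zeros, this says that $\chi^\lambda$ is a characteristic function. The set $\Lambda(x)$ always contains $0,1,2,\dots$, and it is $[0,\infty)$ if $x$ is infinitely divisible.

For symmetric $G$, let $P_g$ be the projection on the eigenspace belonging to $g$, and let $z^{(g)}=P_gz$. If 1 is not a root, put $P_1=0$.

**Theorem 2.2.** *Let $G$ satisfy* (a), *and consider the conditions*

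(c1) *the vectors $z^{(g)}$, $g<1$, are independent;*

(c2) *$g/(1-g)\in\Lambda(z^{(g)})$ for each root $g<1$;*

(c3) *$E(z^{(1)}\mid Pz)=0$.*

*Together they imply* (c), *and* (c) *implies* (c2). *If $\varphi$ has no zero on $M$, or if $Ee^{a|z|}<\infty$ for some $a>0$, then* (c) *is equivalent to* (c1)–(c3).

**Proof.** Equation (2.1) splits into the equations
$$(1-g)\varphi P_g\nabla\psi=g\psi P_g\nabla\varphi\quad(g<1),\qquad\psi P_1\nabla\varphi=0, \tag{2.9}$$
for $t\in M$. Condition (c3) says that $P_1\nabla\varphi=0$ on $M$.

Assume (c1)–(c3). Let $\psi_g$ be the functions supplied by (c2), with $\psi_0=1$. Then $\psi(t)=\prod_{g<1}\psi_g(P_gt)$ satisfies (2.9). It belongs to a distribution on $\Theta_0$, since the eigenspaces with $g>0$ lie in the range of $G$. So (c) holds.

Conversely, assume (c). Restricting (2.9) to one eigenspace gives (c2). Let $B$ be an open ball in $M$, centered at the origin, on which $\varphi\ne0$; we allow $B=M$. Along each ray in $B$, (2.1) gives a homogeneous linear differential equation for $\psi$ with a continuous coefficient. Hence $\psi\ne0$ on $B$.

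Let $H$ be the $p\times p$ Hessian matrix of $\log\varphi$. Put $t=(I-G)s$. For $t\in B$, the function $s\mapsto\log\psi((I-G)s)$ has gradient $G\nabla\varphi(t)/\varphi(t)$, and so it has Hessian $GH(t)(I-G)$. A Hessian is symmetric, and therefore
$$GH(t)=H(t)G\qquad\text{for all }t\in B. \tag{2.10}$$
Thus $P_gH(t)P_{\tilde g}=0$ for $g\ne\tilde g$. It follows that $\varphi(t)=\prod_{g<1}\varphi(P_gt)$ on $B$. By (2.9), also $P_1\nabla\varphi=0$ on $B$.

If $\varphi$ has no zero on $M$, take $B=M$. If $Ee^{a|z|}<\infty$, then $\varphi$ is real analytic, and both identities extend from $B$ to $M$. In either case we obtain (c1) and (c3). ∎

For normal $z$, conditions (c1)–(c3) always hold, and Cohen's theorem is recovered. Relation (2.10) is the analogue, for characteristic functions, of his cross-derivative proof of symmetry. It follows from (c) with no regularity assumption, and we use it in the next two corollaries. We also use the fact that a characteristic function which is normal near the origin is normal.

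**Corollary 2.1.** *Suppose that the coordinates $z_j$ are independent, and that $N$ contains no vector with exactly one or two nonzero coordinates. Then $Gy$ is admissible if and only if* (a) *and* (b) *hold and, for every $j$ such that $z_j$ is not normal,*
$$g_{ij}=0\quad(i\ne j),\qquad g_{jj}/(1-g_{jj})\in\Lambda(z_j).$$
*No moments beyond the second are required.*

**Proof.** Suppose that $Gy$ is admissible. Let $\ell_j$ be the logarithm of the characteristic function of $z_j$ near zero. Then (2.10) reads
$$g_{ij}\{\ell_j''(t_j)-\ell_i''(t_i)\}=0$$
for small $t\in M$. By the assumption on $N$, the map $t\mapsto(t_i,t_j)$ takes $M$ onto $R^2$ when $i\ne j$. Hence $g_{ij}\ne0$ forces $\ell_j''$ to be constant near zero, and $z_j$ to be normal. So if $z_j$ is not normal, the $j$th unit vector is an eigenvector of $G$. Its root $g_{jj}$ is not 1, by the assumption on $N$. Restricting (2.1) to this axis gives the condition on $\Lambda(z_j)$.

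Conversely, the stated conditions make $G$ the direct sum of a diagonal matrix on the nonnormal coordinates and a symmetric matrix on the normal ones. Then (c1)–(c3) hold. Moreover $U=z^{(1)}$ is normal and independent of $(\vartheta,Pz)$, and $R=U+PR$, where $PR$ is a function of $(\vartheta,Pz)$. So (2.7) holds with second moments alone, and the third part of the proof of Theorem 2.1 applies. ∎

**Corollary 2.2.** *Let $\Theta=R^p$. For $p\ge2$, every $G$ satisfying* (a) *and* (b) *gives an admissible estimate if and only if $z$ is normal. For $p=1$, $gy$ is admissible for all $0\le g<1$ if and only if $z$ is infinitely divisible.*

**Proof.** The conditions are sufficient by Theorems 2.1 and 2.2. For necessity when $p\ge2$, apply (2.10) to $G=\frac12vv'$ for all unit vectors $v$. This shows that $H(t)=c(t)I$ near the origin. Then $\partial\log\varphi/\partial t_j$ depends on $t_j$ alone, and so does $c(t)$, for each $j$. Thus $c$ is constant and $z$ is normal.

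When $p=1$, take solutions $\psi_n$ for $\lambda=1/n$. On the largest interval $(-a,a)$ free of zeros of $\varphi$, we have $\psi_n=\varphi^{1/n}\to1$. The corresponding distributions therefore converge to the unit mass at zero, and $\psi_n\to1$ everywhere. If $a$ were finite, we would have $\psi_n(a)=0$ for all $n$. Hence $a=\infty$ and $z$ is infinitely divisible. ∎

It remains to show that the order $2+r$ is best possible. For $r=0$, the second moment is needed to define the problem. For the other cases, compare the example of Perng [16] for a single location parameter. Here the improvement must also hold for all values of an additional unknown coordinate.

**Theorem 2.3.** *Let $r=1$ or $2$, let $0<q<2+r$, and let $\Theta=R^{r+1}$. There are an error distribution satisfying the standing assumptions, with $E|z|^q<\infty$, and a matrix $G$ with $r$ unit roots satisfying* (a), (b) *and* (c), *such that $Gy$ is inadmissible.*

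**Proof.** Choose $0<\gamma<r$ with $2+\gamma>q$. Let $V$ have density proportional to $(1+|v|)^{-3-\gamma}$ on the line, and put $S=1+|V|$. Let $\xi$ be standard normal in $R^r$ and independent of $V$. Take
$$z=(S\xi,V),\qquad G=\operatorname{diag}(I_r,0).$$
Then $z$ has mean zero, a positive density, and finite moments of orders 2 and $q$. Equation (2.1) holds with $\psi=1$. We standardize the covariance matrix at the end.

Write $\theta=(\alpha,\beta)$ and $y=(x,w)$, so that $R=(S\xi,-\beta)$. Define
$$T=1+|w|,\qquad\bar S=S+|\beta|,\qquad k(x,s)=\Big(\frac{s}{s+|x|}\Big)^4,$$
$$h(y)=\big(-xe^{-|x|^2/2T^2},\ \lambda w\,k(x,T)\big),$$
$$A=(1+|\alpha|)^{-\gamma},\qquad B=\beta^2Ek(\alpha,\bar S).$$
Note that $|T-S|\le|\beta|$, that $k$ increases with $s$, and that $k(x,2s)\le16k(x,s)$. Below, $c$ and $C$ denote positive constants, not depending on $\theta$ or $\lambda$, which may change from line to line.

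Direct integration gives $E\{S^2k(\alpha,S)\}\le CA$. Separating the events $S>|\beta|$ and $S\le|\beta|$, we get
$$E\{\bar S^2k(\alpha,\bar S)\}\le C(A+B). \tag{2.11}$$
Now $|h|^2\le C(1+\lambda^2)T^2k(x,T)$. Also $T\le\bar S$ and $k(x,\bar S)\le(1+|\xi|)^4k(\alpha,\bar S)$. Therefore
$$E|h|^2\le C(1+\lambda^2)(A+B). \tag{2.12}$$

Given $(S,\xi)$, the two signs of $V$ are equally likely, and $T$ is larger when $\beta V\ge0$. Thus $\beta E\{Vk(x,T)\}\ge0$. The event $\{\beta V\ge0,\ |\xi|\le1\}$ is independent of $S$, and on it $T=\bar S$ and $k(x,T)\ge k(\alpha,\bar S)/16$. Hence
$$\beta E\{wk(x,T)\}\ge cB. \tag{2.13}$$

Put $L(\alpha,\beta)=E\{S\xi'xe^{-|x|^2/2T^2}\}$. Integrating out $\xi$ gives $L=E\Phi(S,T)$, where, with $\tau^2=S^2+T^2$,
$$\Phi(S,T)=S^2(T/\tau)^{r+2}\big(r-|\alpha|^2/\tau^2\big)e^{-|\alpha|^2/2\tau^2}.$$
At $\beta=0$ we have $T=S$, and an integration by parts yields
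$$\begin{aligned}L(\alpha,0)&=c\int_1^\infty s^{-1-\gamma}\Big(r-\frac{|\alpha|^2}{2s^2}\Big)e^{-|\alpha|^2/4s^2}ds\\&=c\Big\{e^{-|\alpha|^2/4}+(r-\gamma)\int_1^\infty s^{-1-\gamma}e^{-|\alpha|^2/4s^2}ds\Big\}\ge cA.\end{aligned}$$
For $0<T\le\bar S$ we have $\tau\le2\bar S$, and so
$$|\partial\Phi/\partial T|\le CS^2\tau^{-1}(1+|\alpha|/\tau)^4e^{-|\alpha|^2/2\tau^2}\le CS\,k(\alpha,\bar S).$$
By Schwarz's inequality and (2.11),
$$|L(\alpha,\beta)-L(\alpha,0)|\le C|\beta|\,E\{Sk(\alpha,\bar S)\}\le C\{B(A+B)\}^{1/2}.$$
It follows that $L(\alpha,\beta)\ge cA-CB$. Together with (2.13), this shows that for a sufficiently large fixed $\lambda$,
$$ER'h=-L(\alpha,\beta)-\lambda\beta E\{wk(x,T)\}\le-c(A+B). \tag{2.14}$$
By (2.2), (2.12) and (2.14), $Gy+\varepsilon h$ is strictly better than $Gy$ for small $\varepsilon>0$.

Finally, the covariance matrix $\Sigma$ of $z$ is diagonal and commutes with $G$. Replace $y$, $\theta$ and $z$ by their products with $\Sigma^{-1/2}$, and replace $h$ by $\Sigma^{1/2}h$. This preserves (2.1) with $\psi=1$ and (2.14), and it changes (2.12) only by a constant factor. ∎

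## 3. Concluding remarks and generalizations

**1.** The loss may be replaced by $(d-\theta)'Q(d-\theta)$ for any positive definite $Q$, by an observation of Shinozaki [18]. Indeed, let $\delta+h$ be better than $\delta$ for $Q_1$. For small $\varepsilon>0$, the risk difference between $\delta+\varepsilon Q_2^{-1}Q_1h$ and $\delta$ for $Q_2$ is at most $\varepsilon$ times the original risk difference. It follows that a known nonsingular covariance matrix $\Sigma$ is also covered: apply the theorems to $\Sigma^{-1/2}y$ and $\Sigma^{-1/2}G\Sigma^{1/2}$.

**2.** For $k\in\Theta$, the estimate $Gy+k$ is admissible if and only if $Gy$ is admissible and $k\in(I-G)\Theta$. If $k=(I-G)c$ with $c\in\Theta$, this follows on translating the problem by $c$. Otherwise, removing the component of $k$ orthogonal to $(I-G)\Theta$ lowers the risk.

**3.** Let the errors be independent and identically distributed. By Corollary 2.1, each of the following estimates is admissible if and only if the errors are normal.

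- The ridge fit $G=X(X'X+\kappa I)^{-1}X'$, $\kappa>0$, when $X$ has two nonorthogonal rows. Here $r=0$, and $G=I-\kappa(XX'+\kappa I)^{-1}$ is not diagonal.
- The cubic smoothing spline with a fixed positive penalty on $p\ge4$ distinct points. Here $G$ satisfies (a) and is not diagonal, and $N$ consists of the linear functions. A nonzero linear function has at least three nonzero coordinates.
- The estimate $g\bar y$ of a common mean, for $0<g<1$ and $p\ge2$, or for $g=1$ and $p\ge3$. The case $g=1$ is the known result of Kagan, Linnik and Rao [11], [12].

**4.** Let $\Theta=R^1$ and $\varphi(t)=(1-\varepsilon)e^{-at^2}+\varepsilon e^{-bt^2}$, with $0<\varepsilon<1$ and distinct positive $a$, $b$. Suppose that $gy$ is admissible and $g<1$. Lemma 2.1 gives $E(z\mid Y)=(1-g)Y$. By Jensen's inequality $Y$ has all exponential moments, and hence so has $\vartheta$. Thus $\psi$ is entire, and $\varphi\psi'=\lambda\psi\varphi'$ holds in the complex plane, with $\lambda=g/(1-g)$.

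Now $\varphi$ has simple complex zeros, and comparing residues at one of them shows that $\lambda$ is an integer. Conversely, every nonnegative integer belongs to $\Lambda(z)$. The admissible values of $g$ are therefore $n/(n+1)$, $n=0,1,2,\dots$, and $1$. This is so however slight the contamination.

**5.** Let $z$ be spherically symmetric and not normal, with $p\ge2$ and finite fourth moments. Then $Gy$ is admissible if and only if $r\le2$ and $G=(I-P)+gP$, where $0\le g<1$ and $g/(1-g)\in\Lambda(Pz)$.

To see this, write $\log\varphi(t)=f(|t|^2/2)$ near the origin. Then $H=f'I+f''tt'$, and $f''\ne0$ at some small radius, since $z$ is not normal. By (2.10), every $t\in M$ of that length is an eigenvector of $G$. So $G$ is scalar on $M$. In the converse, (c1) is vacuous and (c3) follows from reflection symmetry.

**6.** Positivity of the density can be weakened. Suppose that the density is positive almost everywhere on a closed convex set $K$ and vanishes elsewhere, as every log-concave density does. Then the first two assertions of Theorem 2.1 hold if we add the condition
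$$K+(I-G)\Theta=K.$$

The proofs of the necessity of (a)–(c) did not use positivity. For the new condition, note that $\theta$ lies almost surely in the closed convex set $\Theta\cap(y-K)$. Projecting $Gy$ on this set improves it, unless $Gy$ lies in the set almost surely for every $\theta$. Admissibility therefore gives $(I-G)(\theta+x)\in K$ for all $\theta\in\Theta$ and, by continuity, for all $x\in K$. A closed convex set containing a translate of a subspace is invariant under that subspace, so the condition follows.

Conversely, (a) gives $(I-G)\Theta=\Theta_0$. Under the new condition, $W$ has an almost everywhere positive density on $PK$, and $y\in N+PK$ almost surely for every $\theta$. The last step of the sufficiency proof then goes through.

**7.** Two cases are not settled here. If $r=1$ or $2$ and $E|z|^{2+r}=\infty$, conditions (a)–(c) are necessary, and together with (2.7) they are sufficient, but we have no exact criterion in general. For densities with nonconvex support we have proved only the necessity.
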